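# Minimax Control for Linear Systems Using the Wasserstein Metric and a Growing Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein minimax controllers are designed from a frozen set of disturbance samples, although every step of operation reveals a new one. We ask what happens if the new disturbances are appended to the sample, so that the adversary also writes the data. We solve the resulting linear quadratic game exactly and show that its known deterministic equivalent needs a correction, which Q-learning can compute. We then find the critical penalty below which every controller has infinite worst-case cost. With $N$ initial samples and discount factor $\alpha$, it is asymptotic to $\ell^*/(N(1-\alpha))$ when $1\ll N\ll 1/(1-\alpha)$. The constant $\ell^*$ is explicit for every stabilizable and observable plant, and the uncorrected deterministic game always underestimates it.

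## 1 Introduction

A Wasserstein penalty protects the linear quadratic regulator (LQR) against errors in an empirical disturbance distribution. The resulting minimax problem has a Riccati solution (Yang 2021, Kim & Yang 2023), whose long-horizon behavior is described by Wu & Ji (2026). Zhao & You (2023) showed that its controller also solves a deterministic game, in which the adversary pays for its distance from the sample mean. This allowed them to learn the controller with the Q-learning method of Al-Tamimi et al. (2007). In all these works, the samples are fixed before the game starts.

It is natural to keep adding the observed disturbances to the sample. Bayraktar & Chen (2023) propose such a scheme for general systems with Wasserstein balls. They derive Bellman equations on the space of distributions and approximate them numerically. Fiechtner & Blanchet (2026) obtain an LQR controller that uses the running mean, but their adversary selects one law from a fixed ambiguity set. Updating also carries a risk known from anomaly detection, where an attacker can gradually drag a running mean (Kloft & Laskov 2012). To our knowledge, no exact solution or finiteness threshold is known for a Wasserstein control game whose empirical distribution is updated by the play.

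This work provides both for the game of Zhao & You (2023). The minimax controller still uses the sample only through its mean. However, the adversary now gains from inflating the sample covariance, which changes the equivalent deterministic game. Let $\underline\lambda$ and $\lambda^*$ be the critical penalties for a frozen and a growing sample, and let $\tau=N(1-\alpha)$. We prove that
$$\frac{N}{N+1}\,\underline\lambda\le\lambda^*\le\big(1+\sqrt{e/\tau}\big)^2\,\underline\lambda ,$$
where Euler's number $e$ cannot be replaced by a smaller constant. We also compute the limit of $\tau\lambda^*$ as $N\to\infty$ and $\tau\to0$. It depends only on the optimal costs of white and of constant disturbances. For a scalar disturbance, it changes form when the ratio of these costs crosses $1-1/e$.

Section 2 solves the game and gives a Q-learning algorithm. Section 3 determines the critical penalty. Section 4 evaluates it on examples, and Section 5 concludes.

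## 2 Wasserstein minimax control with a growing sample

This section states the game, solves it, and shows how to learn its controller.

### 2.1 Problem formulation

Consider the system and stage cost
$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad c(x,u)=x^\top Qx+u^\top Ru,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^d$, $Q\ge0$ and $R>0$.

**Assumption 1.** $(A,B)$ is stabilizable, $(A,\sqrt Q)$ is observable, and $E\ne0$.

Initially we have $N\ge1$ samples with empirical distribution $\nu_0$. Each disturbance is observed after it acts and is appended to the sample:
$$\nu_{k+1}=(1-\eta_k)\nu_k+\eta_k\delta_{w_k},\qquad \eta_k=\frac1{N+k+1}.$$
Let $\bar w_k$ and $\Sigma_k$ be the mean and covariance of $\nu_k$. With $y_k=w_k-\bar w_k$ and $\xi_k=(x_k,\bar w_k)$,
$$\xi_{k+1}=\mathcal A\xi_k+\mathcal Bu_k+\mathcal E_ky_k,\qquad \Sigma_{k+1}=(1-\eta_k)(\Sigma_k+\eta_ky_ky_k^\top),\tag{1}$$
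where
$$\mathcal A=\begin{bmatrix}A&E\\0&I\end{bmatrix},\quad \mathcal B=\begin{bmatrix}B\\0\end{bmatrix},\quad \mathcal E_k=\begin{bmatrix}E\\ \eta_kI\end{bmatrix}.$$

A control policy $\pi$ selects $u_k$ as a Borel function of the history. An adversarial policy $\gamma$ sees the history and $u_k$, and selects the conditional law $\mu_k$ of $w_k$, subject to $\mathbb E\|w_k\|^2<\infty$. Let $W$ be the 2-Wasserstein metric, fix $0<\alpha<1$, and put
$$C_T=\mathbb E\sum_{k<T}\alpha^kc(x_k,u_k),\qquad D_T=\mathbb E\sum_{k<T}\alpha^kW^2(\mu_k,\nu_k).$$
We write $C,D$ when $T=\infty$. For a penalty $\lambda>0$, the game is
$$\inf_\pi\sup_\gamma\ \limsup_{T\to\infty}\ (C_T-\lambda D_T).\tag{2}$$
Setting $\eta_k\equiv0$ gives the *frozen game* of Zhao & You (2023).

The adversary *stops* by playing $\mu_k=\nu_k$ from some time on. The sample then evolves as a Pólya urn (Blackwell & MacQueen 1973), and the payoff can no longer decrease. By *zero data* we mean $x_0=0$ and $\nu_0=\delta_0$. Throughout,
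$$\varepsilon=1-\alpha,\qquad \tau=N\varepsilon,\qquad \|a\|_S^2=a^\top Sa,\qquad \|a\|_\alpha^2=\mathbb E\sum_{k\ge0}\alpha^k\|a_k\|^2 ,$$
and matrix norms are spectral.

### 2.2 Wasserstein minimax controller

We use the one-step calculation behind the frozen solution (Kim & Yang 2023, Zhao & You 2023).

**Lemma 1.** Let $\nu$ have mean $\bar w$ and covariance $\Sigma$, and let $q(y)=y^\top Sy+2b^\top y$ with $0\le S<\lambda I$. Then
$$\max_\mu\{\mathbb E_\mu q(w-\bar w)-\lambda W^2(\mu,\nu)\}=\max_y\{q(y)-\lambda\|y\|^2\}+\operatorname{tr}\big(\lambda S(\lambda I-S)^{-1}\Sigma\big).$$
A maximizer is the image of $\nu$ under $v\mapsto\bar w+(\lambda I-S)^{-1}(b+\lambda(v-\bar w))$.

**Proof.** For $a=v-\bar w$,
$$\max_y\{q(y)-\lambda\|y-a\|^2\}=(b+\lambda a)^\top(\lambda I-S)^{-1}(b+\lambda a)-\lambda\|a\|^2 .$$
Integrating over any coupling of $\mu$ and $\nu$ gives the upper bound. The stated map attains the maximum for each $v$. ∎

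For a horizon $T$, set $\Pi_T=0$ and $Z_T=0$. For $k=T-1,\dots,0$, define
$$\begin{aligned}
\Lambda_k&=\lambda I-\alpha\eta_k(1-\eta_k)Z_{k+1},\\
S_k&=\alpha\mathcal E_k^\top\Pi_{k+1}\mathcal E_k+\alpha\eta_k(1-\eta_k)Z_{k+1},\\
\mathcal Q_k(\xi,u,y)&=c(x,u)-y^\top\Lambda_ky+\alpha\|\mathcal A\xi+\mathcal Bu+\mathcal E_ky\|^2_{\Pi_{k+1}} .
\end{aligned}\tag{3}$$
Step $k$ *passes* if $S_k<\lambda I$, and the recursion fails otherwise. If it passes, define
$$\xi^\top\Pi_k\xi=\min_u\max_y\mathcal Q_k(\xi,u,y),\qquad Z_k=\alpha(1-\eta_k)Z_{k+1}+\lambda S_k(\lambda I-S_k)^{-1}.\tag{4}$$
The quadratic form $\max_y\mathcal Q_k$ is at least $c(x,u)$, so it has a unique minimizer $u=K_k\xi$.

The matrices $S_k,\Pi_k,Z_k$ are positive semidefinite. They are nondecreasing in $(\Pi_{k+1},Z_{k+1})$ and nonincreasing in $\lambda$. By induction, they are nondecreasing in $T$ and nonincreasing in $\lambda$. Define the *critical penalty*
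$$\lambda^*=\inf\{\lambda>0:\text{ all steps pass for every }T\}.$$
Theorem 2 will show that it is finite.

**Theorem 1.**

(a) If $\lambda<\lambda^*$, the value of (2) is $+\infty$ for all initial data.

(b) If $\lambda>\lambda^*$, the matrices in (3)–(4) converge as $T\to\infty$. In terms of their limits, the value of (2) is $\xi_0^\top\Pi_0\xi_0+\operatorname{tr}(Z_0\Sigma_0)$, and $u_k=K_k\xi_k$ is a minimax controller.

(c) If $\lambda>\lambda^*$, the same controller is minimax for the deterministic game with payoff
$$\limsup_{T\to\infty}\sum_{k<T}\alpha^k\big(c(x_k,u_k)-\|w_k-\bar w_k\|^2_{\Lambda_k}\big).\tag{5}$$

**Proof.** Let $V_k=\xi_k^\top\Pi_k\xi_k+\operatorname{tr}(Z_k\Sigma_k)$. By (1),
$$c+\alpha V_{k+1}=\mathcal Q_k+\lambda\|y_k\|^2+\alpha(1-\eta_k)\operatorname{tr}(Z_{k+1}\Sigma_k),$$
and the part that is quadratic in $y_k$ is $y_k^\top S_ky_k$. If step $k$ passes, Lemma 1 gives
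$$\max_{\mu}\{c-\lambda W^2(\mu,\nu_k)+\alpha\mathbb E_\mu V_{k+1}\}=\max_y\mathcal Q_k+\operatorname{tr}(Z_k\Sigma_k)\ge V_k,\tag{6}$$
with equality for $u_k=K_k\xi_k$. Thus the adversary secures $V_k$ from time $k$ by playing the maximizers in (6) until time $T$ and then stopping. If some input has an infinite second moment, the adversary stops at that time and the payoff is infinite.

(a) Take $\lambda<\lambda_1<\lambda^*$. The recursion for $\lambda_1$ fails at some $k$ and $T$, so $a^\top S_ka\ge\lambda_1$ for a unit vector $a$. Let the adversary play $\nu_j$ for $j<k$, play $\nu_k$ shifted by $ta$ at time $k$, and continue with the strategy above for $\lambda_1$. Its payoff under the penalty $\lambda$ is at least a quadratic polynomial in $t$ with leading coefficient $\alpha^k(a^\top S_ka-\lambda)>0$. Now let $t\to\infty$.

(b) Take $\lambda^*<\lambda_1<\lambda$. Monotonicity gives $S_k\le\lambda_1I$, so (4) bounds $Z_k$ uniformly in $k$ and $T$. Let $\Lambda_k^1$ be the matrices (3) for $\lambda_1$. Then $0<\Lambda_k^1\le\lambda_1I$ and
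$$\Lambda_k\ge\Lambda_k^1+(\lambda-\lambda_1)I\ge(\lambda/\lambda_1)\Lambda_k^1 .$$

By (4), $\xi^\top\Pi_0\xi$ is the value of the $T$-step deterministic game with penalties $\Lambda_k$. In that game, split the trajectory into two parts. Control the response to $\xi$, with $y=0$, by a stabilizing feedback. Its cost is at most $c_0\|\xi\|^2$, with $c_0$ independent of $T$. Control the response to $y$, from the zero state, by the gains for $\lambda_1$. Its cost is at most $a=\sum_{k<T}\alpha^ky_k^\top\Lambda_k^1y_k$. Adding the two inputs gives
$$\xi^\top\Pi_0\xi\le\sup_{a\ge0}\Big\{(\sqrt{c_0}\|\xi\|+\sqrt a)^2-\frac{\lambda a}{\lambda_1}\Big\}=\frac{c_0\lambda\|\xi\|^2}{\lambda-\lambda_1}.$$

The same bound holds from every starting time. Hence the monotone limits exist, satisfy (3)–(4), and have $S_k\le\lambda_1I$. For the limiting gains, summing (6) yields
$$C_T-\lambda D_T\le V_0-\alpha^T\mathbb EV_T\le V_0 .$$
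Conversely, the adversary secures each finite-horizon value, and these values increase to $V_0$.

(c) Summing (4) bounds the payoff (5) of this controller by $\xi_0^\top\Pi_0\xi_0$. The limiting $\Lambda_k$ is at most its $T$-step version. The adversary therefore secures each $T$-step value by maximizing until $T$ and then setting $y_k=0$. ∎

Applied to zero data, the proof gives a characterization that we use in Section 3:
$$\lambda^*=\inf\{\lambda:\text{ some controller ensures }C\le\lambda D\text{ from zero data whenever }D<\infty\}.\tag{7}$$

### 2.3 The deterministic game and Q-learning

The proof of Theorem 1 also applies when $\eta_k\equiv0$. Then $\Lambda_k=\lambda I$, and part (c) is the equivalence of Zhao & You (2023). The critical penalty $\underline\lambda$ of this frozen game is the squared optimal discounted $H_\infty$ gain (Başar & Bernhard 2008). That is, it is the infimum of the $\lambda$ for which some controller ensures $C\le\lambda\|w\|_\alpha^2$ from $x_0=0$. By stabilizability, it stays bounded as $\alpha\to1$.

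For a growing sample, one might simply insert the running mean and keep $\Lambda_k=\lambda I$ in (5). We call this the *uncorrected game*. It is solved by (3)–(4) with $Z_k$ set to zero, by the same proof. Its critical penalty $\lambda^d$ satisfies (7) with $D=\|y\|^2_\alpha$, and monotonicity gives $\lambda^d\le\lambda^*$.

**Remark 1.** The correction changes the controller. Consider a scalar plant with $AB\ne0$, let $\lambda>\lambda^*$, and mark the uncorrected quantities by $d$. The first-order conditions of (4) show that the state gain is $-B(\Pi_{k,xx}-Q)/(RA)$, and likewise for the uncorrected game. Moreover,
$$\mathcal Q_k\ge\mathcal Q_k^d+\alpha\eta_k(1-\eta_k)Z_{k+1}y^2,\qquad Z_{k+1}\ge\alpha E^2Q>0.$$
Equal gains therefore force the uncorrected saddle point at $\xi=(1,0)$ to have $y=0$. Its next state is nonzero, since otherwise stationarity in $u$ gives $u=0$ and then $A=0$. Stationarity in $y$ now reads $E\Pi^d_{k+1,xx}+\eta_k\Pi^d_{k+1,\bar wx}=0$. Since $\Pi^d_{k+1}$ is bounded and $\Pi^d_{k+1,xx}\ge Q>0$, the two gains differ for all large $k$.

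The correction can be learned without $(A,B,E)$. Call a finite set *rich* if no nonzero polynomial of degree at most two vanishes on it. For simulator data, this is the rank condition of the least-squares step in Zhao & You (2023).

> **Algorithm 1** Q-learning with a growing sample
>
> **Input:** $\lambda,\alpha,N,T$; simulator transitions $(x,u,w,x^+)$ whose triples $(x,u,w)$ form a rich set; a rich set of trial means $\bar w$.
>
> Set $\Pi_T=0$ and $Z_T=0$. For $k=T-1,\dots,0$:
>
> 1. Compute $\Lambda_k$ by (3). For each transition and each trial mean, form the target $c(x,u)-\|w-\bar w\|^2_{\Lambda_k}+\alpha\|(x^+,\bar w+\eta_k(w-\bar w))\|^2_{\Pi_{k+1}}$.
> 2. Fit a quadratic form in $(x,\bar w,u,w)$ by least squares. Let $H_{ww}$ be its $ww$ block.
> 3. If $H_{ww}$ is not negative definite, report failure. Otherwise set $S_k=H_{ww}+\lambda I$ and obtain $\Pi_k,Z_k,K_k$ from (4).

**Corollary 1.** If $\lambda>\lambda^*$, each gain of Algorithm 1 converges to the minimax gain as $T\to\infty$. If $\lambda<\lambda^*$, the algorithm reports failure for all large $T$.

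**Proof.** By backward induction, the targets are exact values of $\mathcal Q_k$. A product of rich sets is rich, so the fit equals $\mathcal Q_k$. The claims follow from Theorem 1 and monotonicity in $T$. ∎

## 3 The critical penalty and its asymptotics

We first study a game played on the sample alone. We then show that the plant enters the leading term of $\lambda^*$ only through this game.

Let $P>0$ be the stabilizing solution of the undiscounted LQR Riccati equation, with gain $K_\circ$ and $R_\circ=R+B^\top PB$. Define positive semidefinite matrices $F\neq0$ and $G$ by
$$F=E^\top PE,\qquad w^\top Gw=\min\{c(x,u):x=Ax+Bu+Ew\}.\tag{8}$$
The constraint is feasible because $[I-A,\ B]$ has full row rank. Thus $F$ prices white disturbances and $G$ prices constant ones.

Let $\psi:[0,1/e]\to[0,1]$ be the inverse of $s\mapsto se^{-s}$. This is the tree function, a form of the Lambert function (Corless et al. 1996). Let $\beta(s)=s/(e^s-1)$, with $\beta(0)=1$. Applying both functions to eigenvalues, define
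$$\ell^*=\min\big\{\ell\ge e\|F\|:\ G\le\ell\,\beta(\psi(F/\ell))\big\}.\tag{9}$$
The minimum exists because the right-hand matrix is continuous and increasing in $\ell$ and is at least $\ell I/(e-1)$.

Unless stated otherwise, limits in this section are joint limits as $N\to\infty$ and $\tau\to0$. We may then assume $N\ge2$ and $\tau\le1$, so that $\varepsilon\le1/N$.

### 3.1 A game without the plant

From zero data, let
$$L=\mathbb E\sum_{k\ge0}\alpha^k\big(\bar w_k^\top G\bar w_k+\operatorname{tr}(F\Sigma_k)\big),$$
with partial sums $L_T$. Let $\lambda^r$ be the least constant such that $L\le\lambda^rD$ for every adversary.

Fix $\ell>0$ and maximize $\varepsilon L_T-(\ell/N)D_T$. Put
$$t_k=\frac{N}{\ell(N+k)},\qquad h_k=t_k-t_{k+1},\qquad g_k=\frac{N\eta_k^2}{\ell}=(1-\eta_k)h_k .$$
The value from time $k$ has the form $\bar w^\top\omega_k\bar w+\operatorname{tr}(z_k\Sigma)$, with $\omega_T=z_T=0$. To see this, abbreviate $\omega=\omega_{k+1}$ and $z=z_{k+1}$, and set
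$$\tilde z=(1-\eta_k)z+\eta_k\omega,\qquad \Delta_k=I-\alpha t_{k+1}\tilde z .$$
Apply Lemma 1 with penalty $\ell/N$, $S=\alpha\eta_k\tilde z$ and $b=\alpha\eta_k\omega\bar w$. The step passes if $\Delta_k>0$, and then
$$\begin{aligned}
\omega_k&=\varepsilon G+\alpha\omega+\alpha^2g_k\,\omega\Delta_k^{-1}\omega,\\
z_k&=\varepsilon F+\alpha z+\alpha\eta_k^2(\omega-z)+\alpha^2g_k\,\tilde z\Delta_k^{-1}\tilde z .
\end{aligned}\tag{10}$$
Both matrices remain positive semidefinite. If (10) passes for arbitrarily large $T$, the value at zero data is zero, so $\tau\lambda^r\le\ell$. If it fails for some $T$, the shift argument of Theorem 1(a) gives $\tau\lambda^r\ge\ell$.

We will compare (10) with the differential equation
$$\dot\omega=\omega(I-tz)^{-1}\omega,\qquad \dot z=z(I-tz)^{-1}z,\qquad (\omega,z)(0)=(G,F),\tag{11}$$
on the domain $tz<I$. With $Y=\psi(tF)$ and $\Theta=t\,\beta(Y)^{-1}$, its solution is
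$$z(t)=Fe^{Y},\qquad \omega(t)=G^{1/2}\big(I-G^{1/2}\Theta G^{1/2}\big)^{-1}G^{1/2}.$$
Indeed, $tz=Y$ and $\dot Y=z(I-Y)^{-1}$, which gives the equation for $z$. Also $F\Theta=I-e^{-Y}$, and $\Theta=tI$ on $\ker F$. Hence $\dot\Theta=(I-Y)^{-1}$, which gives the equation for $\omega$.

The solution exists as long as $t\|F\|<1/e$ and $G<\Theta^{-1}$. Since $\Theta$ is strictly increasing, (9) shows that this interval is $[0,1/\ell^*)$. At its endpoint,
$$\|z(t)\|\to\ell^*\quad\text{or}\quad\|\omega(t)\|\to\infty\qquad(t\uparrow1/\ell^*).\tag{12}$$

**Lemma 2.** For all $N\ge1$ and $0<\alpha<1$, every adversary starting from zero data satisfies
$$M:=\mathbb E\sum_{k\ge0}\alpha^k\big(\|\bar w_k\|^2+\operatorname{tr}\Sigma_k\big)\le\frac e\tau D .$$

**Proof.** Use (10) with $I$ in place of $F$ and $G$, and with $\ell=e$. Then $\omega_k=z_k=\zeta_kI$. The function $\phi=e^\psi\ge1$ is convex on $[0,1/e]$, because $\phi'=\phi^2/(1-t\phi)$ is increasing. Suppose that $\zeta_{k+1}\le\phi(t_{k+1})$, as holds at the terminal time. Since $t_{k+1}<1/e$, step $k$ passes, and
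$$\zeta_k\le\phi(t_{k+1})+h_k\phi'(t_{k+1})\le\phi(t_k).$$
Thus every step passes for every $T$. ∎

**Lemma 3.** $\tau\lambda^r\to\ell^*$.

**Proof.** Write $p_k=(\omega_k,z_k)$, and write (11) as $\dot p=f(t,p)$. Fix $0<\bar t\le1/\ell$ with $\bar t<1/\ell^*$, and let $\bar k$ be the least index with $t_{\bar k}\le\bar t$. We first claim the following for large $N$, small $\tau$ and all sufficiently large even $T$: the steps $k\ge\bar k$ pass, and
$$\|p_{\bar k}-p(t_{\bar k})\|=O(1/N+\sqrt\tau).\tag{13}$$
The constants may depend on $F,G,\ell,\bar t$.

Let $T=2T'$ and $\rho_k=\|p_k-p(t_k)\|$. For $k\ge T'$ with $T'$ large, and while $\|p_{k+1}\|\le\|p(0)\|+1$, step $k$ passes and
$$p_k=\varepsilon p(0)+\alpha p_{k+1}+O(h_k).$$
Since $\sum_{k\ge T'}h_k=t_{T'}$ tends to zero as $T'\to\infty$, this bound persists, and $p_{T'}=(1-\alpha^{T'})p(0)+O(t_{T'})$. Hence $\rho_{T'}\le1/N$ for large $T'$.

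Next choose $\rho>0$ such that the closed $\rho$-tube around the solution on $[0,\bar t]$ lies in the domain of $f$. Suppose that $\bar k\le k<T'$ and $\rho_{k+1}\le\rho$. Then $\Delta_k=I-t_{k+1}z_{k+1}+O(1/N)>0$. Equation (10) and Taylor's formula give
$$\begin{aligned}
p_k&=\varepsilon p(0)+\alpha p_{k+1}+h_kf(t_{k+1},p_{k+1})+O(h_k/N),\\
p(t_k)&=p(t_{k+1})+h_kf(t_{k+1},p(t_{k+1}))+O(h_k/N).
\end{aligned}$$
Since $f$ is Lipschitz on the tube and $p(t)-p(0)=O(t)$, there is a constant $c_1$ with
$$\rho_k\le\alpha(1+c_1h_k)\rho_{k+1}+c_1(h_k/N+\varepsilon t_{k+1}).$$
We have $\sum_kh_k=1/\ell$. Splitting the next sum at $j+1=N/\sqrt\tau$ gives
$$\varepsilon\sum_{j\ge0}\alpha^jt_{k+j+1}\le2\sqrt\tau/\ell .$$
Iteration therefore yields $\rho_k=O(1/N+\sqrt\tau)$. This is eventually less than $\rho$, so the induction continues down to $\bar k$ and proves the claim.

If $\ell>\ell^*$, take $\bar t=1/\ell$. Then $\bar k=0$ and all steps pass, so $\tau\lambda^r\le\ell$ eventually.

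Now let $\ell<\ell^*$. By (12), we can choose $\bar t<1/\ell^*$ such that
$$\text{(i) }\ \|z(\bar t)\|>\ell\qquad\text{or}\qquad\text{(ii) }\ \|\omega(\bar t)\|\,(1/\ell-\bar t)>1 .$$
Here $1\le\bar k=O(N)$, so $\alpha^{\bar k}\to1$. Also $t_{\bar k}\to\bar t$. Suppose that all steps pass.

In case (i), use $z_k\ge\alpha(1-\eta_k^2)z_{k+1}$ and $\sum_k\eta_k^2\le1/N$. Together with (13), these give
$$\alpha t_1(1-\eta_0)\|z_1\|\ge(1-o(1))\|z(\bar t)\|/\ell>1,$$
which contradicts $\Delta_0>0$.

In case (ii), use $0<\Delta_k\le I-\alpha g_k\omega_{k+1}$. By (10), $\omega_k\ge\alpha\omega_{k+1}(I-\alpha g_k\omega_{k+1})^{-1}$. Thus $a_k=\alpha^k\|\omega_k\|$ satisfies $1/a_k\le1/a_{k+1}-g_k$ for $k<\bar k$. It follows that
$$0<\frac1{a_0}\le\frac1{a_{\bar k}}-\sum_{k<\bar k}g_k\ \longrightarrow\ \frac1{\|\omega(\bar t)\|}-\Big(\frac1\ell-\bar t\Big)<0,$$
again a contradiction. Hence some step fails, and $\tau\lambda^r\ge\ell$ eventually. ∎

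### 3.2 Removing the plant

The minimizer in (8) and its Lagrange multiplier can be chosen linear in $w$. Thus there are matrices $X,U,\Gamma$ with
$$X=AX+BU+E,\qquad QX=(I-A)^\top\Gamma,\qquad RU=-B^\top\Gamma.\tag{14}$$
Let $u_k^\circ=U\bar w_k+K_\circ(x_k-X\bar w_k)$ be the certainty-equivalent LQR input based on the running mean.

**Lemma 4.** There is a constant $c_2$, depending only on $(A,B,E,Q,R)$, with the following property. If $N\ge2$ and $\tau\le1$, every play from zero data with $C,D<\infty$ satisfies
$$\Big|\,C-L-\|R_\circ^{1/2}(u-u^\circ)\|_\alpha^2\,\Big|\le\theta\,(C+D/\tau),\qquad \theta=c_2(\sqrt\tau+1/N).$$
The same holds in the uncorrected game with $D=\|y\|_\alpha^2$ and $L=\|G^{1/2}\bar w\|_\alpha^2$.

**Proof.** Put $\tilde x=x-X\bar w$, $\tilde u=u-U\bar w$ and $\hat x=A\tilde x+B\tilde u$. By (14) and the Riccati equation,
$$\begin{aligned}
c(x,u)&=\bar w^\top G\bar w+c(\tilde x,\tilde u)+2(\tilde x-\hat x)^\top\Gamma\bar w,\\
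c(\tilde x,\tilde u)&=\|\tilde x\|_P^2-\|\hat x\|_P^2+\|u-u^\circ\|_{R_\circ}^2 .
\end{aligned}$$
Let $J=P^{-1}\Gamma-X$ and define
$$s_k=x_k+J\bar w_k,\qquad \hat s_k=Ax_k+Bu_k+(E+J)\bar w_k,\qquad E_k=E+\eta_kJ.$$
Then $s_{k+1}=\hat s_k+E_ky_k$. Completing squares gives
$$\begin{aligned}
c(x_k,u_k)={}&\bar w_k^\top G\bar w_k+\|u_k-u_k^\circ\|_{R_\circ}^2\\
&+\big(\|s_k\|_P^2-\|s_{k+1}\|_P^2\big)+2\hat s_k^\top PE_ky_k+\|E_ky_k\|_P^2 .
\end{aligned}\tag{15}$$

Set $\Xi=C+D/\tau$. The triangle inequality for $W$ and Lemma 2 give
$$\|\bar w\|_\alpha,\ \|w\|_\alpha,\ \|y\|_\alpha\le\sqrt M+\sqrt D=O(\sqrt\Xi).$$
By observability, $A+H\sqrt Q$ is Schur stable for some $H$. Write the dynamics as
$$x_{k+1}=(A+H\sqrt Q)x_k-H\sqrt Qx_k+Bu_k+Ew_k .$$
Young's convolution inequality gives $\|x\|_\alpha=O(\sqrt C+\|w\|_\alpha)$, uniformly in $\alpha$. Hence $\|s\|_\alpha$ and $\|\hat s\|_\alpha$ are also $O(\sqrt\Xi)$.

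Now multiply (15) by $\alpha^k$, sum, and take expectations. We estimate the three terms of its second line.

- Since $s_0=0$, the first sums to $-(\varepsilon/\alpha)\|P^{1/2}s\|_\alpha^2=O(\Xi/N)$.
- The vector $\hat s_k$ is known before $w_k$ is drawn, and the conditional mean of $y_k$ has norm at most $W(\mu_k,\nu_k)$. The second term therefore sums to $O(\sqrt{\Xi D})=O(\sqrt\tau\,\Xi)$.
- The third sums to $\|F^{1/2}y\|_\alpha^2+O(\Xi/N)$.

Finally, an optimal coupling of $\mu_k$ and $\nu_k$ gives
$$\Big|\,\|F^{1/2}y\|_\alpha-\Big(\mathbb E\sum_k\alpha^k\operatorname{tr}(F\Sigma_k)\Big)^{1/2}\Big|\le\sqrt{\|F\|D}.$$
The squares of these two quantities thus differ by $O(\sqrt\tau\,\Xi)$. This proves the first claim.

In the uncorrected game, $\bar w_k=\sum_{j<k}\eta_jy_j$. Cauchy–Schwarz gives $\|\bar w_k\|^2\le N^{-1}\sum_{j<k}\|y_j\|^2$, and hence
$$\|\bar w\|_\alpha^2\le D/\tau.\tag{16}$$
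This replaces Lemma 2. The last two terms of (15) then sum to $O(\sqrt{\Xi D}+D)=O(\sqrt\tau\,\Xi)$. ∎

### 3.3 The critical penalty

**Theorem 2.** Let Assumption 1 hold, and let $\tau=N(1-\alpha)$.

(a) For all $N\ge1$ and $0<\alpha<1$,
$$\frac N{N+1}\,\underline\lambda\le\lambda^d\le\lambda^*\le\big(1+\sqrt{e/\tau}\big)^2\underline\lambda .$$

(b) As $N\to\infty$ and $\tau\to0$,
$$\tau\lambda^*\to\ell^*,\qquad \tau\lambda^d\to\|G\|,$$
where $\ell^*$ is given by (9). Moreover, $\ell^*>\|G\|$.

(c) If $d=1$, let $\kappa=F/G\in(0,\infty]$. Then
$$\ell^*=\begin{cases}eF,&\kappa\ge1-1/e,\\[1mm] \dfrac{F}{(1-\kappa)\ln\frac1{1-\kappa}},&\kappa<1-1/e.\end{cases}$$

(d) For every fixed $N$, $\lambda^*$ is of exact order $1/(1-\alpha)$ as $\alpha\to1$.

**Proof.** (a) For $\lambda>\underline\lambda$, some controller ensures $C\le\lambda\|w\|_\alpha^2$ from zero data. Lemma 2 gives $\|w\|_\alpha\le(1+\sqrt{e/\tau})\sqrt D$, and (7) yields the upper bound.

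From zero data, (1) implies
$$\sum_{j<k}(1-\eta_j)\|y_j\|^2=(N+k)\operatorname{tr}\Sigma_k\le\sum_{j<k}\|w_j\|^2 .$$
Multiplying by $\varepsilon\alpha^{k-1}$ and summing over $k\ge1$ gives $\|y\|_\alpha^2\le\frac{N+1}N\|w\|_\alpha^2$. Thus $\underline\lambda\le\frac{N+1}N\lambda^d$. The middle inequality was shown in Section 2.3.

(b) The controller $u=u^\circ$ has $C<\infty$ whenever $D<\infty$, by Lemma 2 and the stability of $A+BK_\circ$. Lemma 4 then gives $(1-\theta)C\le(\lambda^r+\theta/\tau)D$.

Conversely, let $\lambda>\lambda^*$. The minimax controller has $C\le\lambda D$, so Lemma 4 gives $L\le((1+\theta)\lambda+\theta/\tau)D$ for every adversary. By (7), for $\theta<1$,
$$\frac{\tau\lambda^r-\theta}{1+\theta}\le\tau\lambda^*\le\frac{\tau\lambda^r+\theta}{1-\theta}.$$
Since $\theta\to0$, Lemma 3 proves the first limit.

The same argument reduces the second limit to that of $\tau\sup_y\|G^{1/2}\bar w\|_\alpha^2/\|y\|_\alpha^2$. By (16), this quantity is at most $\|G\|$. For the reverse bound, take $y_k=\eta_ka$, where $a$ is a unit top eigenvector of $G$. Then $\|y\|_\alpha^2\le1/N$ and
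$$\bar w_k=\sigma_ka,\qquad \sigma_k=\sum_{j<k}\eta_j^2\ge\frac{k}{(N+1)(N+k+1)} .$$
For $k\ge N/\sqrt\tau$ we have $\sigma_k\ge(1-o(1))/N$. The weights $\alpha^k$ of these indices sum to $(1-o(1))/\varepsilon$. Hence the quantity is at least $(1-o(1))\|G\|$.

The strict inequality is clear if $G=0$. Otherwise $Ga\ne0$, so $Ea\ne0$ and $Fa\ne0$. Since $\beta<1$ on $(0,1]$, (9) gives $\|G\|\le\ell^*a^\top\beta(\psi(F/\ell^*))a<\ell^*$.

(c) Put $Y=\psi(F/\ell)$, so that $\ell=Fe^Y/Y$ is decreasing in $Y\in(0,1]$. The inequality in (9) becomes $1-e^{-Y}\le\kappa$. Taking the largest admissible $Y$ gives the formula.

(d) The upper bound follows from (a). The recursion for $N+1$ samples is the tail of the recursion for $N$ samples, so $\lambda^*$ is nonincreasing in $N$. By (b), $\tau\lambda^*\ge\ell^*/2$ for every sufficiently large sample size and all sufficiently small $\tau$. Comparing with one such sample size larger than $N$ gives the lower bound. ∎

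**Remark 2.** The two cases in (c) are the two alternatives in (12). For $\kappa>1-1/e$, the game breaks down through the sample covariance alone. For $\kappa<1-1/e$, the price of the sample mean diverges first, but it does so earlier than in the uncorrected game. The proof of (b) also shows that the certainty-equivalent controller $u^\circ$ asymptotically attains the best constant in (7).

## 4 Numerical examples

The numbers below are evaluated from closed-form expressions.

**A memoryless plant.** Let $A=0$ and $B=E=Q=R=1$. Then $\underline\lambda=\alpha$, $F=1$ and $G=1/2$, so $\tau\lambda^*/\underline\lambda\to e$. Hence the constant $e$ is sharp in Theorem 2(a), and therefore also in Lemma 2.

**An integrator.** Let $A=B=E=Q=1$. Then $F=(1+\sqrt{1+4R})/2$ and $G=R$.

| $R$ | $F$ | $\kappa$ | $\ell^*$ | $\lim\lambda^*/\lambda^d$ |
|---|---|---|---|---|
| 0.75 | 1.5 | 2 | 4.08 | $2e$ |
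| 2 | 2 | 1 | 5.44 | $e$ |
| 6 | 3 | 0.5 | 8.66 | $1/\ln2$ |
| 20 | 5 | 0.25 | 23.17 | 1.16 |

The limiting ratio is continuous in $R$, tends to $\infty$ as $R\to0$, and tends to $1$ as $R\to\infty$. The uncorrected game can thus underestimate the critical penalty by any factor greater than one.

**The quadrotor of Zhao & You (2023).** Each axis is a double integrator sampled with period $0.1$, with $E=B$, $Q=I$ and $R=0.2$. On each axis, $G=0.2$ and $F\approx0.0719$. Hence $\ell^*\approx0.252$, which is 26% above the uncorrected constant.

Their experiment uses $N=10$, $\alpha=0.99$ and $\lambda=0.9$, well above their reported frozen threshold of $0.22$. With a growing sample, this penalty is no longer sufficient. On one axis, the velocity obeys $v_{k+1}=v_k+0.1(u_k+w_k)$. From zero data and for $C<\infty$, Cauchy–Schwarz gives
$$\Big(\sum_k\alpha^kw_k\Big)^2=\Big(\sum_k\alpha^k\big(\tfrac{10}{99}v_k-u_k\big)\Big)^2\le502\,C .$$
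Also $\sum_k\alpha^kw_k=\sum_k\alpha^k(1+99\eta_k)y_k$. Take $y_k=1+99\eta_k$ for $k<10$, and $y_k=0$ afterwards. This sum then equals $\|y\|_\alpha^2$, which exceeds $543$. Every controller therefore has $C>1.08\|y\|_\alpha^2$. Hence $\lambda^*\ge\lambda^d\ge1.08$, and the value of (2) at $\lambda=0.9$ is infinite.

## 5 Conclusion

Appending the observed disturbances to the sample leaves the Wasserstein minimax LQR problem exactly solvable and learnable, provided that the penalty of its deterministic equivalent is corrected. It also makes the critical penalty grow linearly with the effective horizon per initial sample, with the explicit constant (9). For a fixed value of $N(1-\alpha)$, we have the recursion (3)–(4) and two-sided bounds, but no closed form. It remains open which reweighting of new samples best balances the speed of learning against this loss of robustness.
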